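# On the Time Scales of AdamBO: Sharp Stabilizer Dependence for Bilevel Optimization under Unbounded Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

AdamBO solves stochastic bilevel problems by running Adam on the upper level and SGD on the lower level. Its analysis ties the lower-level step size $\gamma$ to the momentum parameter $\beta$, and its complexity bound grows polynomially in $1/\lambda$, where $\lambda$ is the stabilizer in Adam's denominator. We show that the ratio $\rho=\gamma/\beta$ determines this growth. For $1\le\rho\le\lambda^{-1/2}$ and small $\epsilon\le\lambda^2$, the worst-case complexity of finding an $\epsilon$-stationary point is $\widetilde\Theta(\rho^{-1}\lambda^{-2}\epsilon^{-4})$. Tied time scales therefore cost $\lambda^{-2}$. Separating them gives $\lambda^{-3/2}$, which is optimal over all hyperparameters. The upper bound is dimension-free and holds under unbounded smoothness. The lower bound holds in logarithmic dimension, and with only three upper-level variables when $\rho\le\lambda^{-1/2}$. It comes from lower-level noise that moves the upper-level variable while barely affecting Adam's second moment.

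## 1 Introduction

Gong, Hao and Liu (2025a) extended Adam (Kingma & Ba, 2015) to the bilevel problem
$$\min_{x\in\mathbb R^{d_x}}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y),$$
where $g$ is $\mu$-strongly convex in $y$ and $f$ may have unbounded smoothness. Their algorithm, AdamBO, finds an $\epsilon$-stationary point with $\widetilde O(\epsilon^{-4})$ oracle calls.

Their main tool, the randomness decoupling lemma, sets $\gamma=2\beta/\mu$. The momentum and the lower-level error bound then forget the past at the same rate. Nothing in the algorithm requires this choice, which raises a question: **should AdamBO's momentum run on the same time scale as its lower level, and what does it cost if it does?**

We answer this question up to logarithmic factors. The cost appears in the stabilizer $\lambda$. Gong et al. report an $O(\lambda^{-2})$ dependence and leave its improvement open. (Their listed conditions $\beta\lesssim\lambda\epsilon^2$, $\eta\lesssim\lambda^{3/2}\beta$ and $T\gtrsim1/(\eta\epsilon^2)$ give $\lambda^{-5/2}$.) In single-level analyses of Adam, a power of $1/\lambda$ can be exchanged for a power of the dimension. We show that AdamBO admits no such exchange. Our contributions are as follows.

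- We prove that AdamBO with $\gamma=\rho\beta$ has complexity $\widetilde O(\rho^{-1}\lambda^{-2}\epsilon^{-4})$ for all $1\le\rho\le\lambda^{-1/2}$. The algorithm is unchanged.
- We prove a matching lower bound for each such $\rho$ with $d_x\le3$. We also prove that no hyperparameters beat $\lambda^{-3/2}\epsilon^{-4}$, even when $d_x,d_y=O(\log(1/\epsilon))$.
- We show that the hypergradient error caused by lower-level noise, which has size $\sqrt\gamma$, splits into a gradient field, a martingale difference, a telescoping term and a remainder of size $\widetilde O(\gamma)$.

## 2 Related Work

**Convergence Analysis of Adam.** Li et al. (2023) give a dimension-free bound that is polynomial in $1/\lambda$, and we use their stopping-time localization. For close variants of the Adam recursion, Défossez et al. (2022) and Wang et al. (2023) obtain $\widetilde O(\mathrm{poly}(d)\epsilon^{-4})$ with at most logarithmic dependence on $1/\lambda$. Jin et al. (2026) treat generalized smoothness under second-moment noise conditions. Our energy inequality is a discrete form of the heavy-ball energy that Barakat & Bianchi (2021) use for Adam.

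**Bilevel Optimization.** The hypergradient estimator goes back to Ghadimi & Wang (2018), and the unbounded smoothness setting to Hao et al. (2024). Gong et al. (2025b) obtain noise-adaptive rates for a different method, which uses a scalar normalization. Yang et al. (2022) and Ha (2026) study the ratio of the two step sizes in minimax optimization. Our ratio instead compares the lower-level step size with the upper-level momentum.

**Lower Bounds.** Drori & Shamir (2020) prove lower bounds for SGD by interpolating a smooth function along a prescribed trajectory, and two of our instances use this method. Kim & Fan (2026) make the ascent of one Adam coordinate offset the descent of the others, in growing dimension under heavy-tailed noise. Our main instance offsets descent with a two-temperature ratchet, a classical model in statistical physics (Reimann, 2002).

## 3 Preliminaries, Notations and Problem Setup

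Let $f=\mathbb E_\xi F(\cdot;\xi)$ and $g=\mathbb E_\zeta G(\cdot;\zeta)$, and write $\|p\|_H^2=\langle p,Hp\rangle$. The symbols $\lesssim$, $\asymp$, $O(\cdot)$, $C$ and $c$ hide only the constants in the assumptions below. They never depend on the dimensions or the hyperparameters. A tilde also hides powers of $\ln(e/(\lambda\epsilon\delta))$, where $\delta$ is the failure probability.

**Definition 3.1** (Hao et al., 2024). A $C^1$ function $f$ is $(L_{x,0},L_{x,1},L_{y,0},L_{y,1})$-smooth if, whenever $\|z-z'\|\le(L_{x,1}^2+L_{y,1}^2)^{-1/2}$,
$$\|\nabla_if(z)-\nabla_if(z')\|\le(L_{i,0}+L_{i,1}\|\nabla_if(z)\|)\|z-z'\|\qquad\text{for }i\in\{x,y\}.$$

**Assumption 3.2.** (i) $f$ satisfies Definition 3.1, and $\|\nabla_yf(x,y^*(x))\|\le l_{f,0}$. (ii) $g$ and every $G(\cdot;\zeta)$ are $C^2$, jointly $l_{g,1}$-smooth and $\mu$-strongly convex in $y$, with $l_{g,2}$-Lipschitz blocks $\nabla^2_{xy}$ and $\nabla^2_{yy}$. (iii) $\Phi(x_1)-\inf\Phi\le\Delta_1$ and $\|y^{\rm init}-y^*(x_1)\|\le R_0$.

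**Assumption 3.3.** The stochastic derivatives are unbiased. Almost surely, the errors of $\nabla_xF$ and $\nabla_yF$ are at most $\sigma_f$, and those of $\nabla^2_{xy}G$ and $\nabla^2_{yy}G$ are at most $\sigma_{g,2}$. Also $\Pr(\|\nabla_yG-\nabla_yg\|\ge s)\le2e^{-2s^2/\sigma_{g,1}^2}$.

**Remark.** This is the setting of Gong et al. (2025a). We state sample-wise strong convexity explicitly, since they use it to bound the Neumann series. They also assume sample-wise smoothness of $\nabla_yF$. Our upper bound does not need that assumption, and our hard instances satisfy it.

With independent samples, the hypergradient estimator is
$$\hat\nabla\phi(x,y;\bar\xi)=\nabla_xF(x,y;\xi)-\nabla^2_{xy}G(x,y;\zeta^{(0)})\Bigg[\frac1{l_{g,1}}\sum_{q=0}^{Q-1}\prod_{j=1}^q\Big(I-\frac{\nabla^2_{yy}G(x,y;\zeta^{(q,j)})}{l_{g,1}}\Big)\Bigg]\nabla_yF(x,y;\xi).$$

## 4 AdamBO and Its Sharp Complexity

### 4.1 Algorithm and Technique Overview

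**Algorithm.** AdamBO obtains $y_1$ by $T_0$ SGD steps of size $\gamma$ on $g(x_1,\cdot)$, starting from $y^{\rm init}$. Let $\alpha_t=\beta/(1-(1-\beta)^t)$, and define $\alpha_t^{\rm sq}$ from $\beta_{\rm sq}$ in the same way. For $t\ge1$,
$$\begin{aligned}
\phi_t&=\hat\nabla\phi(x_t,y_t;\bar\xi_t),& y_{t+1}&=y_t-\gamma\nabla_yG(x_t,y_t;\zeta_t),\\
\hat m_t&=(1-\alpha_t)\hat m_{t-1}+\alpha_t\phi_t,& \hat v_t&=(1-\alpha^{\rm sq}_t)\hat v_{t-1}+\alpha^{\rm sq}_t\phi_t^2,\\
H_t&=\mathrm{diag}\big(\eta/(\sqrt{\hat v_t}+\lambda)\big),& x_{t+1}&=x_t-H_t\hat m_t.
\end{aligned}$$
We write $d_t=H_t\hat m_t$ for the step and $h=\eta/\lambda$ for the largest possible learning rate. The uncorrected momentum $m_t=(1-(1-\beta)^t)\hat m_t$ satisfies $m_t=(1-\beta)m_{t-1}+\beta\phi_t$ with $m_0=0$.

**Main Challenges.** Lower-level noise perturbs $\phi_t$ by only $\sqrt\gamma$, so it hardly changes $\hat v_t$. However, the perturbation persists for $1/\gamma$ steps. Its sum over $n\gg1/\gamma$ steps has size $\sqrt n$, just as for unit white noise. A coordinate can thus receive full-strength noise while keeping the learning rate $h$.

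To beat $\lambda^{-2}$ we must take $\beta\ll h\ll\gamma$. The usual argument that $\hat m_t$ tracks $\nabla\Phi(x_t)$ then fails. Bounding the lower-level error by its norm also fails, because it costs $h\gamma$ per step and we can afford only $h\beta$.

**Technique Overview.** We replace momentum tracking by an energy inequality. We absorb the mean of the lower-level error into the objective and its temporal correlation into the momentum.

### 4.2 Main Results

**Theorem 4.1.** Suppose Assumptions 3.2 and 3.3 hold. Let $\lambda,\epsilon,\delta\in(0,1]$ and $1\le\rho\le\lambda^{-1/2}$. Put $\iota=C_0\ln(e/(\lambda\epsilon\delta))$ for a large enough problem-dependent constant $C_0$, and choose
$$\beta=\frac{\lambda\epsilon^2}{\iota^6},\quad0<\beta_{\rm sq}\le\beta,\quad\gamma=\rho\beta,\quad\eta=\frac{\lambda\gamma}{\iota^5},\quad Q=\lceil\iota\rceil,\quad T_0=2\Big\lceil\frac\iota\gamma\Big\rceil,\quad T=\Big\lceil\frac{\iota}{\eta\epsilon^2}\Big\rceil.$$
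Then $\frac1T\sum_{t=1}^T\|\nabla\Phi(x_t)\|^2\le\epsilon^2$ with probability at least $1-\delta$. The number of oracle calls is $\widetilde O(\rho^{-1}\lambda^{-2}\epsilon^{-4})$.

**Theorem 4.2.** There are universal constants $K_0,\epsilon_0>0$ with the following property. Let $\lambda\in(0,1]$ and $0<\epsilon\le\min\{\epsilon_0,\lambda^2\}$. Take any $\eta,\gamma>0$, $\beta,\beta_{\rm sq}\in(0,1]$, $Q\ge1$ and $T_0\ge0$, and put
$$\bar\rho=\min\{\max\{\gamma/\beta,1\},\lambda^{-1/2}\}.$$
There is a problem satisfying Assumptions 3.2 and 3.3, with $\mu=1/2$ and all other constants equal to $K_0$, on which with probability at least $1/2$,
$$\|\nabla\Phi(x_t)\|>\epsilon\qquad\text{for every }t\le\frac{1}{\bar\rho\,\lambda^2\epsilon^4\ln^6(1/\epsilon)}.$$
In this problem $f$ is globally smooth and $d_x,d_y=O(\log(1/\epsilon))$. If $\gamma/\beta\le\lambda^{-1/2}$, then $d_x\le3$.

**Remark 1.** For $\epsilon\le\min\{\epsilon_0,\lambda^2\}$, the two theorems give the following worst-case complexities under the best tuning of the remaining parameters.

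| Time scales | Complexity | $d_x$ in the lower bound |
|---|---|---|
| Tied, $\gamma=2\beta/\mu$ | $\widetilde\Theta(\lambda^{-2}\epsilon^{-4})$ | $\le3$ (for $\lambda\le1/16$) |
| $\gamma=\rho\beta$, $1\le\rho\le\lambda^{-1/2}$ | $\widetilde\Theta(\rho^{-1}\lambda^{-2}\epsilon^{-4})$ | $\le3$ |
| Unrestricted | $\widetilde\Theta(\lambda^{-3/2}\epsilon^{-4})$ | $O(\log(1/\epsilon))$ |

**Remark 2.** The condition $\beta_{\rm sq}\le\beta$ is the usual ordering $\beta_1\le\beta_2$ of Adam's decay rates. Gong et al. (2025a) do not need it for their slower rate. Theorem 4.2 concerns AdamBO as defined above, with constant hyperparameters and no minibatching. The hard problem may depend on the hyperparameters.

### 4.3 Proof Sketch

Use the parameters of Theorem 4.1, and put
$$K=\lceil\iota/\gamma\rceil,\quad R=\iota\sqrt\gamma,\quad r=\tfrac12(L_{x,1}^2+L_{y,1}^2)^{-1/2},\quad\mathcal X=\{x:\Phi(x)\le\Phi(x_1)+2\}.$$
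Number the warm-start steps $t=1-T_0,\dots,0$, with $x_t=x_1$ and $d_t=0$. Let $\mathcal F_t$ be generated by the samples drawn before step $t$. Write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$ and $D_t=\sum_{j=t-K}^{t-1}\|d_j\|$. Define the stopping time
$$\tau=\min\{t\ge1:x_t\notin\mathcal X\text{ or }\|y_t-y^*(x_t)\|>r\}\wedge(T+1).$$

**Lemma 4.3 (Averaged Hypergradient).** There are a vector field $b$ and a function $\Phi_\gamma$ such that the following hold for $x\in\mathcal X$ and $s=\|x'-x\|\le c$. We have $\|b(x)\|\lesssim1$, $\|b(x')-b(x)\|\lesssim s$, $|\Phi_\gamma(x)-\Phi(x)|\lesssim R$, and
$$|\Phi_\gamma(x')-\Phi_\gamma(x)-\langle b(x),x'-x\rangle|\lesssim\iota\gamma s+s^2.$$

**Lemma 4.4 (Decomposition).** With the same $b$, there are $\mathcal F_t$-measurable vectors $U_t$ and martingale differences $N_t$ satisfying
$$\|U_t\|\lesssim\iota^2/\sqrt\gamma,\qquad\mathbb E_t\exp\big(\|N_t\|^2/(C\iota)^2\big)\le e,$$
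and an event $\mathcal E$ of probability at least $1-\delta/4$ on which the following hold. For $1\le t\le\tau\wedge T$, we have $\|y_t-y^*(x_t)\|\le C(R+D_t)<r$. For $1\le t<\tau$,
$$\phi_t=b(x_t)+N_t+U_t-U_{t+1}+w_t,\qquad\|w_t\|\lesssim\gamma+D_t.$$

**Remark.** The field $b$ averages the hypergradient formula over the lower-level noise. Its general distance bound to $\nabla\Phi$ is of order $\sqrt\gamma$, but it is a gradient up to order $\gamma$.

**Lemma 4.5 (Energy Inequality).** Let $\beta_{\rm sq}\le\beta\le1/2$. Any vectors with $p_t=(1-\alpha_t)p_{t-1}+\alpha_tq_t$ for $2\le t\le n$ satisfy
$$\sum_{t=2}^n\langle q_t,H_{t-1}p_{t-1}\rangle\ge\frac14\sum_{t=1}^n\|p_t\|_{H_t}^2-h\|p_1\|^2-2h\sum_{t=2}^n\alpha_t\|q_t\|^2.$$

Applying Lemma 4.5 to a corrected momentum gives $\tau=T+1$ and $\sum_{t<T}\|\hat m_t\|_{H_t}^2\lesssim1$. Summation by parts then bounds the gradients. Appendices B and C contain these proofs.

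Appendix D proves Theorem 4.2 by showing that every choice of hyperparameters meets one of five obstructions.

## 5 Conclusion

Tying AdamBO's momentum to its lower level costs a factor $\lambda^{-1/2}$. Without the tie, the optimal dependence on the stabilizer is $\lambda^{-3/2}$, even in logarithmic dimension. We have not optimized the logarithmic factors or the dependence on the problem constants, and we claim tightness only for $\epsilon\le\lambda^2$.

## Appendix A. Technical Lemmas

**Weights.** We have $1/\alpha_t=\sum_{j=0}^{t-1}(1-\beta)^j$ and $(1-\beta)^t\le1/(1+\beta t)$. Hence $\alpha_t$ is nonincreasing in $t$ and nondecreasing in $\beta$, and
$$\beta\le\alpha_t\le\beta+1/t,\qquad(1-\alpha_t)\alpha_{t-1}=(1-\beta)\alpha_t.\tag{1}$$

**Local regularity.** Gong et al. (2025a, Lemma D.1) show that $\|\nabla\Phi\|^2\lesssim(1+\|\nabla\Phi\|)(\Phi-\inf\Phi)$. So $\nabla\Phi$ is bounded on $\mathcal X$. Define
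$$\nu=[\nabla^2_{yy}g]^{-1}\nabla_yf,\qquad\bar\nabla f=\nabla_xf-\nabla^2_{xy}g\,\nu.$$
Recall that $\nabla\Phi(x)=\bar\nabla f(x,y^*(x))$ and that $y^*$ is $(l_{g,1}/\mu)$-Lipschitz. It follows that $\nabla f(x,y^*(x))$ is bounded on $\mathcal X$.

For $x\in\mathcal X$, let $\mathcal B_x$ be the ball of radius $r$ about $(x,y^*(x))$. By Definition 3.1, the maps $\nabla f$, $\nu$ and $\bar\nabla f$ are $O(1)$-bounded and $O(1)$-Lipschitz on $\mathcal B_x$. Summing the Neumann series gives, on $\mathcal B_x$,
$$\|\hat\nabla\phi\|\lesssim1\ \text{ a.s.},\qquad\|\mathbb E\hat\nabla\phi-\bar\nabla f\|\lesssim(1-\mu/l_{g,1})^Q.\tag{2}$$
Thus for $1\le t<\tau$ we have $c\eta I\preceq H_t\preceq hI$ and $\|d_t\|\lesssim h$.

**Lower-level SGD.** Let $\gamma\le1/(2l_{g,1})$. The map $y-\gamma\nabla_yG(x,y;\zeta)$ is $(1-\mu\gamma)$-Lipschitz in $y$ and $\gamma l_{g,1}$-Lipschitz in $x$. For fixed $x$ and $k$, Cutler et al. (2023, Theorem 30, with no drift) show that with probability at least $1-p$ the $k$-th SGD iterate satisfies
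$$\|Y_k-y^*(x)\|^2\le(1-\mu\gamma/2)^k\|Y_0-y^*(x)\|^2+C\gamma\ln(e/p).\tag{3}$$

**Martingales.** Suppose $\mathbb E_tN_t=0$ and $\mathbb E_te^{\|N_t\|^2/\sigma^2}\le e$. Then $\mathbb E_te^{\langle a,N_t\rangle}\le e^{C\sigma^2\|a\|^2}$. Fix $\kappa>0$ and $\mathcal F_t$-measurable vectors $a_t$. By Ville's inequality, with probability at least $1-p$,
$$\sum_{t\le n}\langle N_t,a_t\rangle\le\kappa\sum_{t\le n}\|a_t\|^2+\frac{C\sigma^2}{\kappa}\ln\frac1p\qquad\text{for all }n.\tag{4}$$

The next lemma is the extension formula of Azagra et al. (2018), together with a lower bound that we need.

**Lemma A.1 (Interpolation).** Suppose values $S_p$ and vectors $\nabla_p$ are given on a nonempty subset of $\mathbb R^n$, with
$$\|\nabla_p-\nabla_{p'}\|\le L\|p-p'\|,\qquad|S_{p'}-S_p-\langle\nabla_p,p'-p\rangle|\le L\|p-p'\|^2.$$
Then some $8L$-smooth function has these values and gradients and is bounded below by $\inf_p(S_p-\|\nabla_p\|^2/16L)$.

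*Proof.* Let $\ell_p(x)=S_p+\langle\nabla_p,x-p\rangle$. The hypotheses give $\ell_{p'}(x)-\ell_p(x)\le4L(\|x-p\|^2+\|x-p'\|^2)$. Hence
$$S^-:=\sup_p\big(\ell_p-4L\|\cdot-p\|^2\big)\le\inf_p\big(\ell_p+4L\|\cdot-p\|^2\big)=:S^+.$$
Let $\Gamma$ be the convex envelope of $S^++4L\|\cdot\|^2$. Since $S^+-4L\|\cdot\|^2$ is concave, translating convex combinations gives $0\le\Gamma(x+k)+\Gamma(x-k)-2\Gamma(x)\le16L\|k\|^2$. So $S=\Gamma-4L\|\cdot\|^2$ is $8L$-smooth. The function $\max\{S^-,\inf S^+\}+4L\|\cdot\|^2$ is convex, so $\max\{S^-,\inf S^+\}\le S\le S^+$. This gives the values, the gradients and the lower bound. ∎

## Appendix B. Proofs of the Lower-Level Lemmas

For large $C_0$, the parameters of Theorem 4.1 satisfy
$$\beta\le\gamma\le\sqrt\beta,\quad\gamma\le\epsilon^2\iota^{-6},\quad hK\lesssim\iota^{-4},\quad h\beta T\lesssim\iota^{-5},\quad\ln(T/\delta)\le\iota.\tag{5}$$
Moreover, $(1-\mu\gamma/2)^K$ and $(1-\mu/l_{g,1})^Q$ are at most $\gamma$.

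### B.1 Proof of Lemma 4.3

Let $Y_k(x)$ be the $k$-th SGD iterate on $g(x,\cdot)$ started at $y^*(x)$, using the same samples for all $x$. Let $\bar Y(x)$ be the projection of $Y_K(x)$ onto the ball of radius $R$ about $y^*(x)$. Put $W(x)=\nabla_yg(x,\bar Y(x))$ and $\nu^*(x)=\nu(x,y^*(x))$. Define
$$b(x)=\mathbb E\bar\nabla f(x,\bar Y(x)),\qquad\Phi_\gamma(x)=\mathbb E\big[f(x,\bar Y(x))-\langle\nu^*(x),W(x)\rangle\big].$$
By induction, $Y_k$ is $(l_{g,1}/\mu)$-Lipschitz for every realization. So $\bar Y$ is $O(1)$-Lipschitz, and the first three claims follow from local regularity.

**Bounding the mean of $W$.** Put $A=\nabla^2_{yy}g(x,y^*(x))$, $e_k=Y_k(x)-y^*(x)$ and $W_k(x)=\nabla_yg(x,Y_k(x))$. By (3), $\mathbb E\|e_k\|^2\lesssim\gamma$. Since $W_k(x)=Ae_k+O(\|e_k\|^2)$,
$$\mathbb Ee_{k+1}=(I-\gamma A)\mathbb Ee_k+O(\gamma^2).$$
Hence $\|\mathbb Ee_K\|\lesssim\gamma$ and $\|\mathbb EW_K(x)\|\lesssim\gamma$. This is the familiar $O(\gamma)$ bias of constant-step SGD (Dieuleveut et al., 2020).

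**Bounding the increment of $W$.** Put
$$\delta_k=Y_k(x')-Y_k(x)+A^{-1}\nabla^2_{xy}g(x,y^*(x))^\top(x'-x).$$
Lipschitz continuity of the second derivatives gives
$$W_k(x')-W_k(x)=A\delta_k+O(s\|e_k\|+s^2).$$
At $k=0$ the left side vanishes, so $\delta_0=O(s^2)$. Also
$$\delta_{k+1}=(I-\gamma A)\delta_k+\gamma\,O(s\|e_k\|+s^2)+\gamma n_k.$$
Here the $n_k$ are martingale differences, and they have norm $O(s)$ by sample-wise smoothness. Unrolling gives $(\mathbb E\|\delta_K\|^2)^{1/2}\lesssim s\sqrt\gamma+s^2$.

By (3), the projections at $x$ and $x'$ are both inactive outside an event of probability at most $\gamma$. On that event, use $\|W(x)-W_K(x)\|\lesssim\|e_K\|$ with Cauchy–Schwarz, and $\|W(x')-W(x)\|\lesssim s$. Writing $\Delta W=W(x')-W(x)$, we obtain
$$\|\mathbb EW(x)\|\lesssim\gamma,\qquad\mathbb E\|\Delta W\|\lesssim s\sqrt\gamma+s^2.\tag{6}$$

**Final bound.** Expand $f$ and $\nabla_yg$ to first order at $(x,\bar Y(x))$, and eliminate $\bar Y(x')-\bar Y(x)$ between the two expansions. This gives
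$$f(x',\bar Y(x'))-f(x,\bar Y(x))=\langle\bar\nabla f(x,\bar Y(x)),x'-x\rangle+\langle\nu(x,\bar Y(x)),\Delta W\rangle+O(s^2).$$
Therefore $\Phi_\gamma(x')-\Phi_\gamma(x)-\langle b(x),x'-x\rangle$ equals
$$\mathbb E\langle\nu(x,\bar Y(x))-\nu^*(x'),\Delta W\rangle-\langle\nu^*(x')-\nu^*(x),\mathbb EW(x)\rangle+O(s^2).$$
By (6), this is $O\big((R+s)(s\sqrt\gamma+s^2)+s\gamma+s^2\big)=O(\iota\gamma s+s^2)$. ∎

### B.2 Proof of Lemma 4.4

We use a finite-window form of the Poisson equation method (Benveniste et al., 1990). Let $\bar Y_t$ be $\bar Y(x_{t-K})$ computed with the algorithm's own samples $\zeta_{t-K},\dots,\zeta_{t-1}$. Define
$$X_t=\mathbf 1\{x_{t-K}\in\mathcal X\}\big(\bar\nabla f(x_{t-K},\bar Y_t)-b(x_{t-K})\big),\qquad U_t=\sum_{j=0}^{K-1}\mathbb E_tX_{t+j}.$$
Then $X_t$ is $\mathcal F_t$-measurable, $\mathbb E_{t-K}X_t=0$ and $\|X_t\|\lesssim R$. Hence $\|U_t\|\lesssim KR\lesssim\iota^2/\sqrt\gamma$, and
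$$X_t+U_{t+1}-U_t=\sum_{j=1}^K(\mathbb E_{t+1}-\mathbb E_t)X_{t+j}.$$

Condition on $\mathcal F_t$. The vector $\mathbb E_{t+1}X_{t+j}$ is an $O(1)$-Lipschitz function of the state of its SGD chain just after the step that uses $\zeta_t$. That state is a fixed vector plus $\gamma$ times the gradient noise. So the norm of each summand is sub-Gaussian with parameter $O(\gamma)$. By the triangle inequality, the norm of the sum has parameter $O(K\gamma)=O(\iota)$. Together with (2), this shows that
$$N_t=\mathbf 1\{t<\tau\}\,(\phi_t-\mathbb E_t\phi_t+X_t+U_{t+1}-U_t)$$
has the stated properties.

Let $\mathcal E$ be the event that $\|y_t-y^*(x_1)\|\le r$ for $1-K\le t\le0$ and that the projection in $\bar Y_t$ is inactive for $1\le t\le T$. By (3) and a union bound, $\Pr(\mathcal E)\ge1-\delta/4$.

On $\mathcal E$, let $1\le t\le\tau\wedge T$. Over the last $K$ steps, the actual chain and the chain frozen at $x_{t-K}$ use the same samples. Contraction gives
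$$\|y_t-\bar Y_t\|\le(1-\mu\gamma)^Kr+(l_{g,1}/\mu)D_t\lesssim\gamma+D_t.$$
Since $D_t\lesssim hK\lesssim\iota^{-4}$, this proves the tracking bound and places $(x_t,y_t)$ in $\mathcal B_{x_{t-K}}$. Finally, for $t<\tau$,
$$w_t=[\mathbb E_t\phi_t-\bar\nabla f(x_t,y_t)]+[\bar\nabla f(x_t,y_t)-\bar\nabla f(x_{t-K},\bar Y_t)]+[b(x_{t-K})-b(x_t)].$$
Each bracket is $O(\gamma+D_t)$. ∎

## Appendix C. Convergence Analysis

### C.1 Proof of Lemma 4.5

Since $\hat v_t\ge(1-\alpha_t)\hat v_{t-1}$ coordinatewise, $\sqrt{1-\alpha_t}\,H_t\preceq H_{t-1}$. With $e_t=\|p_t\|^2_{H_t}$, this gives
$$\sqrt{1-\alpha_t}\,e_t\le(1-\alpha_t)^2e_{t-1}+2\alpha_t(1-\alpha_t)\langle q_t,H_{t-1}p_{t-1}\rangle+h\alpha_t^2\|q_t\|^2.$$
Divide by $\alpha_t(1-\alpha_t)$. For $t\ge2$ we have $\alpha_t\le2/3$, $(1-\alpha_t)^{-1/2}\ge1+\alpha_t/2$ and, by (1), $(1-\alpha_t)/\alpha_t\le1/\alpha_{t-1}$. Hence
$$2\langle q_t,H_{t-1}p_{t-1}\rangle\ge\frac{e_t}{\alpha_t}-\frac{e_{t-1}}{\alpha_{t-1}}+\frac{e_t}2-3h\alpha_t\|q_t\|^2.$$
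Sum over $t$, using $\alpha_1=1$ and $e_1\le h\|p_1\|^2$. ∎

### C.2 Proof of Theorem 4.1

We work on the intersection of four events: $\mathcal E$, the event $\max_{t\le T}\|N_t\|\le\iota^2$, and the two applications of (4) below, each stopped at $\tau$ and with $p=\delta/4$. The intersection has probability at least $1-\delta$.

**Corrected momentum.** Let $n=\tau-1$, which is at least $1$ by Lemma 4.4. Put $b_t=b(x_t)$, $\theta=\beta/(2\gamma)\le1/2$ and
$$p_t=\hat m_t+\alpha_tU_{t+1}-\theta b_t.$$
Then $p_{t-1}$ is $\mathcal F_t$-measurable. By (1) and Lemma 4.4, $p_t=(1-\alpha_t)p_{t-1}+\alpha_tq_t$ for $2\le t\le n$, where
$$q_t=(1-\theta)b_t+N_t+w'_t,\qquad w'_t=w_t+\beta U_t-\theta\frac{1-\alpha_t}{\alpha_t}(b_t-b_{t-1}).$$
By (5), $\|w_t'\|\lesssim\iota^2\sqrt\beta+D_t+\|d_{t-1}\|/\gamma$ and $\|q_t\|\lesssim\iota^2$. Define
$$M=\sum_{t=1}^{n-1}\|\hat m_t\|_{H_t}^2,\quad P=\sum_{t=1}^{n-1}\|p_t\|_{H_t}^2,\quad B=\sum_{t=1}^{n-1}\|b_t\|_{H_t}^2,\quad\mathrm{err}=\frac{1+M}\iota.$$
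We have $\sum_{t<n}\|d_t\|^2\le hM$ and $\sum_{t\le n}D_t^2\le K^2hM$. Therefore
$$h\sum_{t=2}^n\|w_t'\|^2\lesssim\iota^4h\beta T+(hK)^2M\lesssim\mathrm{err}.$$

**Bounding the energy.** In Lemma 4.5, the two subtracted terms are $O(h\iota^4/\gamma)$ and $O(\iota^4h(\beta T+\iota))$. Both are $O(1/\iota)$. By (4) with $\kappa=1/(16h)$ and by Young's inequality,
$$\sum_{t=2}^n\langle N_t+w'_t,H_{t-1}p_{t-1}\rangle\le\frac P8+Ch\iota^3+4h\sum_{t=2}^n\|w_t'\|^2.$$
Lemma 4.5 therefore gives $\sum_{t=2}^n\langle b_t,H_{t-1}p_{t-1}\rangle\ge P/8-C\,\mathrm{err}$. Replacing $b_t$ by $b_{t-1}$ changes the sum by $O(h\sqrt{MP})$. Hence
$$\sum_{t<n}\langle b_t,H_tp_t\rangle\ge P/9-C\,\mathrm{err}.\tag{7}$$

Next, use $\alpha_t\le\beta+1/t$, Young's inequality and $\beta^2/(2\theta)=\beta\gamma$ to get
$$\sum_{t<n}\alpha_t|\langle b_t,H_tU_{t+1}\rangle|\le\frac\theta2B+C\iota^4h\beta T+\frac{C\iota^3h}{\sqrt\gamma}\le\frac\theta2B+C\,\mathrm{err}.\tag{8}$$
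Since $\hat m_t=p_t+\theta b_t-\alpha_tU_{t+1}$ and $\sum_{t\le T}\alpha_t^2\lesssim1+\beta^2T$, we also have $M\le3P+3\theta^2B+C/\iota$. Combining this with (7) and (8),
$$\sum_{t<n}\langle b_t,d_t\rangle\ge\frac P9+\frac\theta2B-C\,\mathrm{err}\ge\frac M{27}-C\,\mathrm{err}.$$

Now sum Lemma 4.3 along the trajectory. Its error terms total $O(R+\iota\gamma\sqrt{ThM}+hM)$, which is $O(\mathrm{err})$ because $\gamma^2\le\beta$. For large $C_0$ we obtain
$$\Phi(x_n)+M/28\le\Phi(x_1)+1.$$
Thus $M\le28(\Delta_1+1)$. Also $x_{n+1}\in\mathcal X$, since $\|d_n\|\lesssim h$. Lemma 4.4 excludes the other stopping condition, so $\tau=T+1$ and $n=T$.

**Bounding the gradients.** Let $a_t=\nabla\Phi(x_t)$ and $S=\sum_{t\le T}\|a_t\|^2$. Substitute $\phi_t=m_{t-1}+(m_t-m_{t-1})/\beta$ and sum by parts:
$$\sum_{t\le T}\langle a_t,\phi_t\rangle=\sum_{t\le T}\langle a_t,m_{t-1}\rangle+\frac{\langle a_T,m_T\rangle}\beta+\frac1\beta\sum_{t<T}\langle a_t-a_{t+1},m_t\rangle.$$
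We have $\sum_{t<T}\|m_t\|^2\lesssim M/\eta$ and $\sum_{t<T}\|a_t-a_{t+1}\|^2\lesssim hM$. So the right side is at most $S/4+C/\eta+C/(\beta\sqrt\lambda)$.

For the left side, Lemma 4.4 and (2) give $\|\mathbb E_t\phi_t-a_t\|\lesssim R+D_t$. Apply (4) to $\mathbb E_t\phi_t-\phi_t$ with $\kappa=1/4$. The left side is then at least $S/2-C(TR^2+hK^2+\iota)$.

Since $\rho\le\lambda^{-1/2}$, we have $\eta\le\beta\sqrt\lambda$. Also $hK^2+\iota\lesssim1/\eta$. Therefore
$$\frac ST\lesssim\frac1{\eta T}+\iota^2\gamma\lesssim\frac{\epsilon^2}\iota.$$
This proves the claim for large $C_0$. The algorithm makes $T_0+O(Q^2T)$ oracle calls. ∎

## Appendix D. Proof of Theorem 4.2

In this appendix all constants are universal, and $o(1)$ tends to zero uniformly as $\epsilon\to0$. Symbols introduced in a case are local to that case. Put
$$\iota=\ln(1/\epsilon),\qquad T=\lfloor\iota^{-6}\bar\rho^{-1}\lambda^{-2}\epsilon^{-4}\rfloor\le\epsilon^{-5}.$$
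We use the first case in the following table that applies.

| Case | Condition | Obstruction |
|---|---|---|
| 1 | $\gamma\ge\epsilon^2$ | Lower-level noise hides the gradient. |
| 2 | $h\ge\gamma$ | Lower-level lag keeps pushing $x$. |
| 3 | $h\le\iota^3\bar\rho\lambda\epsilon^2$ | A noisy coordinate moves too slowly. |
| 4 | $\beta\ge\iota^3\lambda\epsilon^2$ | Lower-level noise drives a ratchet uphill. |
| 5 | Otherwise | Momentum averages out a rotating gradient. |

We always start at $x_1=0$. Fix three smooth cutoffs.

- $\chi_0:\mathbb R\to[0,1]$ equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$.
- $\psi:\mathbb R\to\mathbb R$ is the identity on $[-1,\infty)$ and is constant on $(-\infty,-2]$.
- $\chi:\mathbb R^2\to\mathbb R^2$ is compactly supported, is the identity on $\{\|y\|\le2\}$, and has $\|D^2\chi\|\le1/2$. Dilating any compactly supported map that is the identity near $0$ gives such a $\chi$.

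### D.1 Case 1: Noise Hides the Gradient

Take $d_x=1$, $d_y=n=\lceil C\iota\rceil$, $\zeta\sim N(0,I/n)$, $\|y^{\rm init}\|=1$ and
$$G=\tfrac12\|y\|^2-\langle\zeta,y\rangle,\qquad F=f=2\epsilon^2\sin(x/\epsilon)\,\chi_0(100\|y\|/\epsilon).$$
Each lower-level iterate has a law $N(\mathfrak m,\sigma^2I/n)$. The quantity $V=\|\mathfrak m\|^2+\sigma^2$ starts at $1$ and evolves by $V\mapsto(1-\gamma)^2V+\gamma^2$. Since $\gamma\ge\epsilon^2$, induction gives $V\ge\epsilon^2/2$.

We claim that $\Pr(\|y_t\|\le\epsilon/100)\le e^{-cn}$. If $\sigma\le\epsilon/10$, then $\|\mathfrak m\|\ge0.7\epsilon$, and the claim follows from the upper tail of the chi-square distribution. Otherwise it follows from Anderson's inequality and the lower tail.

By a union bound, with probability $1-o(1)$ we have $\phi_t=0$ for all $t\le T$. Then $x_t=0$, where $\Phi'(0)=2\epsilon$.

### D.2 Case 2: Lag Pushes the Upper Level

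This instance has no noise. Let $x=(u,z)\in\mathbb R^2$, and let $y\in\mathbb C$ with the real inner product. Put
$$a=2\epsilon\le\lambda,\qquad s=\frac{\eta a}{a+\lambda}\ge\frac{\gamma a}2,\qquad\varrho=\max\{1,2s/\gamma\},\qquad\theta=\frac s\varrho\le\frac\gamma2.$$
We will arrange that $\phi_t=(-a,0)$ for all $t$. Then $x_t=(u_t,0)$ with $u_t=s(t-1)$, for every $\beta$ and $\beta_{\rm sq}$. The objective will be
$$\Phi(u,z)=-a^2\sin(u/a)\,(1+\sin(z/a)).$$
It is bounded and $O(1)$-smooth, and $\|\nabla\Phi(u,0)\|=a>\epsilon$ for every $u$.

**Lower level.** Let $g=\frac12|y|^2-\varrho^2\langle\chi(y/\varrho),e^{iu/\varrho}\rangle$ and $y^{\rm init}=\varrho$. This function satisfies Assumption 3.2(ii), and $y^*(x)=\varrho e^{iu/\varrho}$. Along the intended path, $y_t=\varrho e^{iu_t/\varrho}\omega_t$ with $|\omega_t|\le1$, where
$$\omega_t-\omega_\infty=\big((1-\gamma)e^{-i\theta}\big)^{t-1}(1-\omega_\infty),\qquad\omega_\infty=\Big(1+\frac{e^{i\theta}-1}\gamma\Big)^{-1}.$$
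Since $\theta\le\gamma/2$, we have $-\mathrm{Im}\,\omega_\infty\asymp|1-\omega_\infty|\asymp\theta/\gamma$. Hence
$$\ell_t:=|y_t-y^*(x_t)|\gtrsim\frac s\gamma\big(1-(1-\gamma)^{t-1}\big)\gtrsim\min\{u_t,s/\gamma\}.\tag{9}$$

**Coupling.** Let $\kappa=-a/\mathrm{Im}\,\omega_\infty\asymp a\gamma\varrho/s\lesssim1$, and put
$$\Gamma(x,y)=\kappa\varrho\big(\langle\chi(y/\varrho),e^{iu/\varrho}\rangle-1\big).$$
This function is $O(1)$-smooth and vanishes on the graph of $y^*$. At $(x_t,y_t)$, we have $\partial_u\Gamma=\kappa\,\mathrm{Im}\,\omega_t$ and $\nabla_y\Gamma=\kappa e^{iu_t/\varrho}$.

**Correction.** Let $e_t=\kappa\,\mathrm{Im}(\omega_\infty-\omega_t)$. Then $e_1=-a$, $|e_t|\lesssim a(1-\gamma)^{t-1}$ and $|e_{t+1}-e_t|\lesssim a\gamma\lesssim s$. Define $\varphi$ by $\varphi(0)=0$, where $\varphi'$ interpolates the values $e_t$ at $u_t$ linearly and is constant for $u<0$.

The function $\Psi(u,z)=\varphi(u)-\Phi(u,z)$ is $O(1)$-smooth, and its value and gradient vanish at the origin. Also $|\Psi(x_t)|\lesssim as/\gamma+a^2\lesssim(s/\gamma)^2$ and $\|\nabla\Psi(x_t)\|\lesssim a\lesssim s/\gamma$. With (9), these facts give
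$$|\Psi(x_t)|\lesssim\ell_t^2,\qquad\|\nabla\Psi(x_t)\|\lesssim\ell_t.$$
Since $y^*$ is $1$-Lipschitz, $(x_t,y_t)$ is at distance at least $\ell_t/2$ from its graph. Lemma A.1 therefore gives an $O(1)$-smooth function $\Xi(x,y)$ with two properties. Its value and gradient vanish on the graph. At $(x_t,y_t)$, it has value $\Psi(x_t)$ and gradient $(\nabla\Psi(x_t),0)$.

Set $f=\Phi+\Gamma+\Xi$. Then $f(x,y^*(x))=\Phi(x)$ and $\|\nabla_yf(x,y^*(x))\|=\kappa$. At $(x_t,y_t)$, the Neumann matrix is a multiple of the identity, and $\nabla^2_{xy}g$ annihilates $\nabla_yf=\kappa e^{iu_t/\varrho}$. So for every $Q$,
$$\phi_t=\nabla_xf(x_t,y_t)=(e_t+\kappa\,\mathrm{Im}\,\omega_t,\,0)=(-a,0).$$
By induction, AdamBO follows the intended path forever.

In the remaining cases, $h<\gamma<\epsilon^2$.

### D.3 Case 3: A Slow Coordinate

Suppose a coordinate $z$ receives independent inputs in $\{\pm1\}$ with mean $-2\epsilon$. Its second moment is exactly $1$, so $z_t=-\frac\eta{1+\lambda}\sum_{j<t}\hat m_j$. By (1), each input has total weight at most $1+\sum_{j\le T}1/j\lesssim\iota$ in this sum. Hoeffding's inequality gives, with probability $1-o(1)$, for all $t\le T$,
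$$2\epsilon z_t\le4\eta\epsilon^2t+2\eta\epsilon\iota^2\sqrt t\le8\eta\epsilon^2t+o(1).\tag{10}$$

Take $G=\frac12y^2$, $y^{\rm init}=0$ and $F=\psi(-2\epsilon z)+\xi z$, where $\mathbb E\xi=0$ and $\xi-2\epsilon\in\{\pm1\}$. In this case $\eta\epsilon^2T\le\iota^{-3}$. By (10), the iterates stay in the region where $\Phi'=-2\epsilon$.

### D.4 Case 4: A Ratchet Driven by the Lower Level

Here $\min\{h,\beta,\gamma\}\ge\iota^3\lambda\epsilon^2$. We add two coordinates to the previous instance. They will raise the objective at least as fast as $z$ lowers it.

**Construction.** For $Z=(Z^1,Z^2)$, let
$$V(Z)=\tfrac12Z^2-\tfrac12\sin(2Z^2)+4\cos(Z^1/10)\cos Z^2,$$
where the superscripts index coordinates. The force on the second coordinate is
$$-\partial_2V=\tfrac12-2\sin^2Z^2+4\cos(Z^1/10)\sin Z^2.$$
We have $|\partial_1V|\le0.4$ and $|\partial_2V|\le6$. For every integer $k$:

- **(P1)** If $|Z^2-k\pi|\le1/20$, then $-\partial_2V\ge1/4$.
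- **(P2)** If $Z^2\in[k\pi,(k+1)\pi]$ and $(-1)^k\cos(Z^1/10)\ge1/2$, then $-\partial_2V\ge1/2$.

Let $p>0$ be a universal constant such that, for each $D\in[0,20\pi]$, a standard Brownian motion stays within distance $1$ of $D$ throughout $[1,15]$ with probability at least $p$. Put
$$n=\Big\lfloor\frac p{160\lambda\epsilon^2}\Big\rfloor,\qquad x=(u,u',z),\qquad Z=\frac{(u,u')}{h\sqrt n},\qquad S(x)=hV(Z)-2\epsilon z.$$
The gradient of $S$ is bounded, and its Hessian is $O(1/(hn))=O(1)$. With $\zeta\sim N(0,I_2)$, $y^{\rm init}=0$ and $\xi$ as in Case 3, define
$$G=\tfrac12\|y\|^2-\langle\zeta,y\rangle,\qquad F=\psi(S(x))+\langle\chi(y),(\sin u,-\cos u)\rangle+\xi z.$$
The assumptions hold, $\Phi=\psi\circ S$, and $\|\nabla\Phi\|\ge2\epsilon$ wherever $S>-1$.

We analyze the recursion with $\psi$ and $\chi$ replaced by the identity. It suffices to show that $S(x_t)>-1$ and $\|y_t\|<2$ for all $t\le T$, since the two recursions then coincide. From now on, $\phi_t$ and $m_t$ denote their first two coordinates. With $e(u)=(\cos u,\sin u)$,
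$$\phi_t=n^{-1/2}\nabla V(Z_t)+\big(\langle y_t,e(u_t)\rangle,0\big).$$

**Approximation on windows.** Let $\bar y_t=\beta\sum_{j=1}^t(1-\beta)^{t-j}y_j$. The coordinates of $y_t$ are centered Gaussians of variance at most $\gamma$. By Young's convolution inequality, those of $\bar y_t$ have variance at most $\beta$. So with probability $1-o(1)$,
$$\|y_t\|\le\iota\sqrt\gamma\quad\text{and}\quad\|\bar y_t\|\le\iota\sqrt\beta\qquad\text{for all }t\le T.$$
Work on this event. Then $\|\phi_t\|\lesssim\iota\epsilon$. With $\vartheta=\iota\epsilon/\lambda$, we have three estimates.

- Both learning rates equal $h(1+O(\vartheta))$, for every $\beta_{\rm sq}$.
- For $t\ge n$, $\hat m_t=(1+O(\vartheta))m_t$, because $\beta n\gtrsim\iota^3$.
- $\|e(u_t)-e(u_j)\|\lesssim h\iota\epsilon|t-j|\lesssim\vartheta|t-j|/n$, because $hn\lesssim1/\lambda$.

The assumption $\epsilon\le\lambda^2$ gives
$$\sqrt n\,\iota\epsilon\vartheta\lesssim\iota^2\epsilon\lambda^{-3/2}\le\iota^2\epsilon^{1/4}=o(1).\tag{11}$$
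Replacing $e(u_j)$ by $e(u_t)$ in the sum defining $m_t$ gives $\|m_t\|\lesssim n^{-1/2}+\|\bar y_t\|+\iota\epsilon\vartheta/(\beta n)\lesssim\iota\sqrt\beta$. Summing the recursions for $m_t$ and $y_t$ over any interval therefore gives
$$\sum m_t=\sum\phi_t+O(\iota/\sqrt\beta),\qquad\sum y_t=\sum\zeta_t+O(\iota/\sqrt\gamma).$$
Both errors are $o(\sqrt n)$. Combining these identities with the three estimates and (11), we obtain, uniformly for $n\le a\le b\le\min\{a+15n,T\}$,
$$Z_b-Z_a=-\frac1n\sum_{t=a}^{b-1}\nabla V(Z_t)-\Big(\frac1{\sqrt n}\sum_{t=a}^{b-1}\langle e(u_a),\zeta_t\rangle,\,0\Big)+o(1).\tag{12}$$

**The ratchet does not slip back.** Suppose $Z^2\ge k\pi$ at some time at least $n$. We claim that $Z^2\ge k\pi-1/20$ at all later times up to $T$.

Otherwise, let $b$ be the first violation, and let $a<b$ be the last time with $Z_a^2\ge k\pi$. Property (P1) applies at all times strictly between $a$ and $b$. If $b-a\le n$, then (12) gives $Z_b^2\ge k\pi-o(1)$. If $b-a>n$, it gives $Z_b^2\ge Z^2_{b-n}+1/4-o(1)>k\pi$. Both conclusions contradict the choice of $b$.

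**The ratchet advances.** Divide the time after $n$ into windows of length $15n$. At the start $a$ of a window, let $k=\max_{n\le t\le a}\lfloor Z_t^2/\pi\rfloor$. Choose $D\in[0,20\pi)$ with $(Z_a^1+D)/10\equiv k\pi\pmod{2\pi}$. Call the window favorable if
$$\Big|D+\frac1{\sqrt n}\sum_{t=a}^{a+j-1}\langle e(u_a),\zeta_t\rangle\Big|\le1\qquad\text{for all }n\le j\le15n.$$
Given the past, this has probability at least $p$.

During the last $14n$ steps of a favorable window, (12) gives $|Z^1_t-Z_a^1-D|\le7+o(1)$. Hence $(-1)^k\cos(Z_t^1/10)\ge1/2$. If $Z^2$ stayed below $(k+1)\pi$, then (P1), (P2) and (12) would increase it by at least $14/4-o(1)>\pi+1/20$. That is impossible, because $Z^2\ge k\pi-1/20$ throughout. So every favorable window increases $k$.

Let $I_j$ count the favorable windows among the first $j$. Then $e^{pj/2-I_j}$ is a supermartingale. With probability at least $1-e^{-3}$, we thus have $I_j\ge pj/2-3$ for all $j$. Also $|Z_t^2|\le6$ for $t\le n$. Therefore, for all $t\le T$,
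$$hV(Z_t)\ge\frac{hpt}{20n}-O(h)\ge8\eta\epsilon^2t-o(1).$$
Together with (10), this gives $S(x_t)\ge-o(1)$ for all $t\le T$, with probability at least $1/2$.

### D.5 Case 5: A Rotating Gradient

Now $\gamma/\beta>h/\beta>\bar\rho$. This forces $\gamma/\beta>\bar\rho=\lambda^{-1/2}$, so only this range of ratios needs more than three upper-level variables. We have
$$\lambda^{3/2}\epsilon^2\le\eta\le\lambda\epsilon^2,\qquad\beta\le\iota^3\lambda\epsilon^2,\qquad\beta^2T\le\sqrt\lambda.$$
Take $G=\frac12y^2$ and $y^{\rm init}=0$, and let $F$ be independent of $y$.

**A slow variable without noise.** Let $J=\lceil4\log_2(1/\epsilon)\rceil$ and $b=(J+1)^{-1/2}$. Put $c_i=2^{-i}$ and $\kappa=\sum_{i=0}^Jc_i^2$. On a block of coordinates $x_{i,l}$, with $0\le i\le J$ and $1\le l\le6$, define $q=\frac13\sum_{i,l}c_ix_{i,l}$. Then $\|\nabla q\|^2=2\kappa/3\in[2/3,1]$.

Let $\mathsf g$ belong to the lattice $\Lambda=(b2^{-J}/\kappa)\mathbb Z$, with $|\mathsf g|\le b$. Round $(\mathsf g/b)\sum_{j\le i}c_j^2$ without bias to a neighboring point $P_i$ of $c_i\mathbb Z$, and put $P_{-1}=0$. The last rounding, at $i=J$, is exact. So $\sigma_i=(P_i-P_{i-1})/c_i$ is an integer satisfying
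$$|\sigma_i|\le3,\qquad\mathbb E\sigma_i=c_i\mathsf g/b,\qquad\sum_ic_i\sigma_i=\kappa\mathsf g/b.$$
Give the six coordinates of group $i$ a uniformly random pattern of inputs $\pm b$ with sum $2b\sigma_i$.

The resulting input vector has norm $\sqrt6$ and mean $\mathsf g\nabla q$. Its inner product with $\nabla q$ is deterministic, and every second moment equals $b^2$. Therefore a sequence $\mathsf g_t$ of such values produces the deterministic recursion
$$q_{t+1}=q_t-\eta'\bar{\mathsf g}_t,\qquad\bar{\mathsf g}_t=\alpha_t\sum_{j\le t}(1-\beta)^{t-j}\mathsf g_j,\qquad\eta'=\frac{\eta\|\nabla q\|^2}{b+\lambda}\le\iota\eta.\tag{13}$$

**The trajectory.** Use two such blocks, so that $q\in\mathbb R^2$, and one further coordinate $u$. Put
$$\omega=\iota\epsilon\sqrt\eta\,\lambda^{1/4}\in[\eta',1],\qquad k=\lceil1/\omega\rceil\le\epsilon^{-3},\qquad a=\epsilon\omega/h\le\lambda.$$
Give $u$ the constant input $-a$. Then $u_t=s(t-1)$ with $\epsilon\omega/2\le s\le\epsilon\omega$.

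Choose $A\in[2\epsilon,3\epsilon]$ with $A/k\in\Lambda$. Let $\mathsf g_t$ travel around the square with vertices $(\pm A,0)$ and $(0,\pm A)$, starting at a vertex and taking $k$ equal steps per edge. Then
$$\|\mathsf g_t\|\ge\sqrt2\epsilon,\qquad\|\mathsf g_{t+1}-\mathsf g_t\|\lesssim s,\qquad\|q_{t+1}-q_t\|\le\eta'A\lesssim s.$$
For $t\le T$, prescribe at $(u_t,q_t)$ the gradient $(-a,\mathsf g_t)$ and the value
$$S_t=-as(t-1)-\eta'\sum_{j<t}\langle\mathsf g_j,\bar{\mathsf g}_j\rangle.$$
The first-order remainder between times $j$ and $t$ is, up to sign, the sum of $\langle\mathsf g_i-\mathsf g_j,q_{i+1}-q_i\rangle$ over the intervening steps. It is $O(s^2(t-j)^2)=O(|u_t-u_j|^2)$. So Lemma A.1 applies with $L=O(1)$.

**Bounding the decrease.** Every interval sum of the $\mathsf g_t$ is $O(Ak)$. Abel summation therefore gives $\|\bar{\mathsf g}_t\|\lesssim A\min\{1,k\alpha_t\}$. Squaring $(1-\alpha_t)\bar{\mathsf g}_{t-1}=\bar{\mathsf g}_t-\alpha_t\mathsf g_t$ gives
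$$2\langle\mathsf g_t,\bar{\mathsf g}_t\rangle=\frac{\|\bar{\mathsf g}_t\|^2}{\alpha_t}-\frac{(1-\alpha_t)^2}{\alpha_t}\|\bar{\mathsf g}_{t-1}\|^2+\alpha_t\|\mathsf g_t\|^2.$$
Sum this identity, using $(1-\alpha_t)^2/\alpha_t\ge1/\alpha_{t-1}-2$ and (1). For $t\le T$ we obtain
$$-S_t\lesssim asT+\eta'\epsilon^2(k+k^2\beta^2T+\beta T+\iota)\lesssim1.$$
Indeed, $asT\le\iota^2\lambda^{3/2}\epsilon^4T\le1$, $\eta'k\le2$, and $\eta'\epsilon^2k^2\beta^2T\lesssim\beta^2T/\sqrt\lambda\le1$. The last two terms are $o(1)$.

Lemma A.1 now gives an $O(1)$-smooth function of $(u,q)$ that is bounded below by $-O(1)$. Let $\Phi$ be its composition with the linear map $x\mapsto(u,q)$.

**The oracle.** Only finitely many points $p$ are reachable up to time $T$, and each determines $t$ through its $u$-coordinate. Let $n_p(\xi)$ be the prescribed random input at $p$ minus $\nabla\Phi(p)$. Choose $\delta_0>0$ smaller than half the minimum distance between reachable points, and set
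$$F(x;\xi)=\Phi(x)+\sum_p\chi_0(\|x-p\|/\delta_0)\,\langle n_p(\xi),x-p\rangle.$$
Its gradient is unbiased, has $O(1)$ error everywhere, and equals the prescribed input at each $p$. Neither our assumptions nor those of Gong et al. (2025a) require sample-wise smoothness of $\nabla_xF$ in $x$.

By (13), AdamBO follows $(u_t,q_t)$ almost surely. Hence $\|\nabla\Phi(x_t)\|\ge\sqrt{2/3}\,\|\mathsf g_t\|>\epsilon$ for all $t\le T$.

The five cases are exhaustive, and all five instances satisfy the assumptions with $\mu=1/2$ and universal constants. This proves Theorem 4.2. ∎
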